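# Adaptive Allocation in Anscombe's Model and the Price of a Time Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anscombe's model divides the patients in a trial equally between two treatments. Response-adaptive allocation can do better, but it is exposed to drift in the baseline response. We determine how much of its benefit survives such drift. Responses are normal with unit variance, and the treatment difference is constant and has a prior. At most $N$ patients are enrolled, and for each of them $q$ others receive the standard treatment. Every sequential design is admitted, and its Bayes regret is evaluated at the worst baseline in a Hölder class of order $\beta\in(0,1]$.

For effects of order $N^{-1/2}$, with any integrable prior on that scale, we reduce the limiting problem to a minimisation over stopping times and show that a square-root allocation rule is asymptotically optimal. For a fixed integrable prior with a bounded density $\pi$ that is positive and Hölder continuous at zero, the minimal regret is
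$$\tfrac12\mathcal A(q^*,N^*)+\frac{c_q\,\pi(0)}{2\beta+1}\log N+O\big((\log\log N)^2\big).$$
Here $\mathcal A$ is the optimal regret in the balanced problem of Jobjörnsson and Christensen, and $q^*$, $N^*$ and $c_q$ are explicit. For an unknown constant baseline the formula holds without the middle term, which is therefore the price of the trend.

## 1 Introduction

Anscombe (1963) proposed judging a clinical trial by the total response of all patients it affects. In his model two treatments, $A$ and $B$, are given equally often until the trial stops, and everyone left then receives the apparent winner. Jobjörnsson and Christensen (2017) treated the resulting stopping problem for general priors. They also added patients who stay outside the trial and receive the standard $B$ while it runs.

In these models the stopping time is optimised but the allocation is not. Whether allocation should follow the accumulating data has long been disputed, and a main argument against it is that the patient population changes over time. A balanced comparison is protected against such a trend, whereas an adaptive one may mistake it for a treatment effect. The present paper optimises allocation and stopping together, with the trend as part of the model.

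We formulate the problem as follows. Trial patient $i\le N$ receives $A$ ($u_i=1$) or $B$ ($u_i=-1$), and the response
$$X_i=\theta_i+u_i\mu+\varepsilon_i \tag{1.1}$$
is observed at once. The $\varepsilon_i$ are independent standard normal variables; any known variance reduces to this case by scaling. The effect $\mu$ has a prior $\nu$ with a finite first moment. A *design* chooses each $u_i$ from the past data, stops after $T\le N$ patients, and selects a treatment $D\in\{1,-1\}$. It may randomise.

There are $q\ge0$ outside patients for each of the $N$ potential participants, so the population has size $\bar N=(q+1)N$. Outside patients receive $B$ during the trial and contribute no data. After the trial everyone receives the selected treatment. Relative to giving the better treatment to all, the loss is
$$\mathcal L=\bar N|\mu|-\mu\Big[\sum_{i\le T}(u_i-q)+(q+1)(N-T)D\Big]\in\big[0,2\bar N|\mu|\big]. \tag{1.2}$$
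For $q=0$, every two-armed bandit policy is a design.

Fix $L>0$. For $0<\beta\le1$, let
$$\Theta_\beta=\big\{\theta\in\mathbb R^N:\ |\theta_i-\theta_k|\le L\,(|i-k|/N)^\beta\ \text{ for all } i,k\big\},$$
and let $\Theta_\infty$ consist of the constant sequences. We study
$$R_\beta(N)=\inf_{\text{designs}}\ \sup_{\theta\in\Theta_\beta}\int\mathbb E^{\mu,\theta}[\mathcal L]\,\nu(d\mu).$$

Section 2 bounds the regret of every design from below by a balanced stopping problem. Section 3 constructs a design with square-root allocation, and Section 4 proves its asymptotic optimality for general priors on the scale $N^{-1/2}$. Section 5 contains the main result, Theorem 5.1, on the price of a trend. Implications and limitations are discussed in Section 6, and the longer proofs are in the appendices.

Throughout,
$$\Lambda=\log N,\qquad \ell=\log\log N,\qquad \eta=\Lambda^{-2},\qquad \gamma=\frac{2\beta}{2\beta+1},$$
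with $\gamma=1$ for $\beta=\infty$. We put $\operatorname{sgn}0=1$. From Section 3 onwards $N$ is sufficiently large. This threshold and the constants $C$ depend only on $q,\beta,L$, except in Section 5 and Appendix C, where they may also depend on the prior.

### 1.1 Related literature

Chernoff and Petkau (1981) determined the Bayes rule for the continuous-time version of Anscombe's problem with a normal prior. Lai, Levin, Robbins and Siegmund (1980) found rules that are optimal to first order. For priors with a positive continuous density at zero, the Bayes regret has order $(\log N)^2$.

Lai (1987) developed the corresponding first-order theory for stationary bandits. Garivier, Kaufmann and Lattimore (2016) showed that, for a fixed unknown effect, balanced trials asymptotically have twice the regret of the best adaptive policies. Ren and Zhang (2024) give upper bounds with refined lower-order terms for stationary Gaussian bandits. Theorems 2.1 and 5.1 give Bayesian forms of the factor two: an inequality for every $N$, and, for regular priors and a constant baseline, an equality up to $O(\ell^2)$.

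The case for and against adaptive allocation is presented by Bather (1985), Armitage (1985), Korn and Freidlin (2011) and Robertson et al. (2023). Several ingredients of our design come from this literature. Robbins and Siegmund (1974) represented an adaptively sampled two-sample statistic as a Brownian motion. Hayre (1979) allocated according to the square root of a ratio of sampling costs. Comparisons within groups, as protection against trends, appear in Jennison and Turnbull (2001) and Karrison, Huo and Chappell (2003). Thall and Wathen (2007) proposed randomising according to powers of posterior probabilities. Our opening phase samples the leading treatment heavily so that its mean becomes nearly known, an idea also used by Jin et al. (2021).

Bandits with a common drifting baseline are studied by Krishnamurthy, Wu and Syrgkanis (2018), Qin and Russo (2022), and Kim, Kim and Oh (2025). Those papers allow many arms and more general drift than we do, and they bound regret up to constant or logarithmic factors. In our setting the trend changes a regret of order $(\log N)^2$ by a term of order $\log N$, so even a sharp leading constant would not detect it. We know of no earlier determination of this term, or of the optimal allocation under a trend.

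## 2 Reduction to stopping problems

### 2.1 The balanced problem

Let $S_t=\mu t+W_t$, where $W$ is a standard Brownian motion independent of $\mu$. Let $\mathcal G_t$ be generated by $S$ up to time $t$ and by an independent source of randomisation available at time zero. Write $M_t=\mathbb E[\mu\mid\mathcal G_t]$. For a bounded stopping time $\tau$, put
$$\mathcal E(\tau)=\mathbb E|\mu|-\mathbb E|M_\tau|=2\,\mathbb E\big[|\mu|;\ \operatorname{sgn}M_\tau\ne\operatorname{sgn}\mu\big].$$
No other $\mathcal G_\tau$-measurable decision makes the last expectation smaller.

The asymmetric problem of Jobjörnsson and Christensen (2017, Section 6) is to maximise $\mathbb E[(q+1)(N-\tau)|M_\tau|-q\tau M_\tau]$ over $\tau\le N$. Its optimal regret is
$$\mathcal A(q,N)=\inf_\tau\Big\{(q+1)N\,\mathcal E(\tau)+\mathbb E\big[\tau\big((2q+1)M_\tau^++M_\tau^-\big)\big]\Big\}. \tag{2.1}$$
Conditioning on the randomisation shows that it does not affect this infimum. We may also admit all bounded $\tau$. Indeed, on $\{\tau>N\}$ the reward is at most $-qNM_\tau$, so $\tau\wedge N$ is at least as good as $\tau$.

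### 2.2 The cost of information

For $a,b\ge0$ and a group with $n_A$ patients on $A$ and $n_B$ on $B$, define
$$K(a,b;n_A,n_B)=2(qa+b)\,n_A+2(q+1)a\,n_B.$$
If $\mu$ is replaced by a number $x$ in (1.2), the best decision is $D=\operatorname{sgn}x$, and the loss then equals $K(x^+,x^-;n_A,n_B)$. Hence, whenever $T$, $D$ and the allocations are $\mathcal G_\tau$-measurable,
$$\mathbb E\mathcal L\ \ge\ \bar N\mathcal E(\tau)+\mathbb E\,K(M_\tau^+,M_\tau^-;n_A,n_B), \tag{2.2}$$
with equality if $D=\operatorname{sgn}M_\tau$.

A group with a common unknown baseline carries the information
$$j=\frac{4n_An_B}{n_A+n_B}=\min_c\sum_i(u_i-c)^2$$
about $\mu$, with $j=0$ for an empty group. One more patient increases $j$ by at most $4$. If a fraction $p\in(0,1)$ of the group receives $A$, then $K=jF_p(a,b)$, where
$$F_p(a,b)=\frac{qa+b}{2(1-p)}+\frac{(q+1)a}{2p}.$$
With the convention $0/0=0$, the minimum over $p\in[0,1]$ and the minimiser are
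$$F(a,b)=\tfrac12\Big(\sqrt{(q+1)a}+\sqrt{qa+b}\Big)^2,\qquad p(a,b)=\frac{\sqrt{(q+1)a}}{\sqrt{(q+1)a}+\sqrt{qa+b}}. \tag{2.3}$$
In particular, $K\ge jF(a,b)$ for every group.

We separate the linear part of $F$. Put
$$\lambda=\big(\sqrt q+\sqrt{q+1}\big)^2,\qquad g(x)=\tfrac12(\lambda x^++x^-),$$
$$H(a,b)=F(a,b)-\tfrac12(\lambda a+b)=\sqrt{(q+1)a(qa+b)}-a\sqrt{q(q+1)}. \tag{2.4}$$
The function $H$ is concave and positively homogeneous, and $0\le H\le\sqrt{(q+1)ab}$. It is therefore nondecreasing in both arguments, and $F(x^+,x^-)=g(x)$. We also write $H_p=F_p-\frac12(\lambda a+b)$. For $0<p<1$ this is linear in $(a,b)$, with nonnegative coefficients because $H_p\ge H\ge 0$.

To a stopping time $\tau$ we attach
$$a_t=\mathbb E[M_\tau^+\mid\mathcal G_t],\qquad b_t=\mathbb E[M_\tau^-\mid\mathcal G_t],\qquad h(t)=\mathbb E\,H(a_t,b_t).$$
On $\{\tau\le t\}$ we have $H(a_t,b_t)=0$. By Jensen's inequality $h$ is nonincreasing, and $h\le C\,\mathbb E|\mu|$. For $0\le s\le\infty$, define
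$$J_s(\tau)=\bar N\mathcal E(\tau)+\mathbb E[\tau g(M_\tau)]+\int_s^\infty h(t)\,dt. \tag{2.5}$$
The two extreme values of $s$ have simple forms. First,
$$J_0(\tau)=\bar N\mathcal E(\tau)+\mathbb E\int_0^\tau F(a_t,b_t)\,dt. \tag{2.6}$$
Second, let
$$q^*=q+\sqrt{q(q+1)},\qquad N^*=\frac{2(q+1)N}{q^*+1}\le2N.$$
Since $2q^*+1=\lambda$, comparison with (2.1) gives
$$\mathcal A^*:=\inf_{\tau\le2N}J_\infty(\tau)=\tfrac12\mathcal A(q^*,N^*). \tag{2.7}$$

### 2.3 A bound for all designs

Fix a design and give $\theta$ a centred Gaussian prior, independent of $\mu$. Let $\Sigma_n$ be the covariance matrix of $(\theta_i+\varepsilon_i)_{i\le n}$. Applying its inverse Cholesky factor to (1.1) gives equivalent observations
$$Y_n=\mu d_n+\varepsilon_n'.$$
The $\varepsilon_n'$ are independent standard normal variables, and $d_n$ is a linear function of $u_1,\dots,u_n$. Thus $d_n$ is known before $Y_n$ is observed. The accumulated information is
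$$I_n=\sum_{i\le n}d_i^2=u^{\mathsf T}\Sigma_n^{-1}u\le n,\qquad u=(u_1,\dots,u_n)^{\mathsf T}. \tag{2.8}$$

The experiment can therefore be generated from $S$. Set $Y_n=(S_{I_n}-S_{I_{n-1}})/d_n$, and use the independent randomisation when $d_n=0$. By induction, $I_n$ is a stopping time and the history up to patient $n$ is $\mathcal G_{I_n}$-measurable. Consequently (2.2) applies with $\tau=I_T\le N$.

Now let $\theta$ be constant, with variance $v$. Then
$$I_n=\min_c\Big\{\sum_{i\le n}(u_i-c)^2+c^2/v\Big\},$$
so $\tau\le j+1/v$, where $j$ is the information of the whole trial. From (2.2) and $K\ge jF$ we obtain
$$\mathbb E\mathcal L\ge J_\infty(\tau)-\mathbb E[g(M_\tau)]/v.$$
An average over $\theta$ cannot exceed the supremum. Letting $v\to\infty$, and noting that $\lambda\ge2q+1$, we arrive at the following result.

**Theorem 2.1.** *For every $N$, every $q\ge0$, every prior with a finite first moment and every $\beta\in(0,1]$,*
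$$R_\beta(N)\ \ge\ R_\infty(N)\ \ge\ \tfrac12\mathcal A(q^*,N^*)\ \ge\ \tfrac12\mathcal A(q,N).$$

Thus, when the baseline level is unknown, no design saves more than half of the regret of the best continuous-time balanced trial.

## 3 A design with square-root allocation

Put $r=\lceil\Lambda^2\rceil$. The design has three inputs:

- a stopping time $\tau\le2N$ for $S$;
- a switching level $s\ge\Lambda^7$, which defines the grid $t_k=s(1+\eta)^k$, $k\ge0$;
- allocation fractions $p_k\in[0,1]$, where $p_k$ is $\mathcal G_{t_k}$-measurable.

The trial produces values of $S$ at increasing information times. The gaps are filled with simulated Brownian bridges, whose law does not involve $\mu$. The inputs are evaluated on the resulting path.

**Opening phase.** All responses are pooled. With current counts $n_A,n_B$, the information time is $I=j$, and $S_I=(j/2)(\bar X_A-\bar X_B)$, with $S_0=0$. Another patient is enrolled as long as $I<\tau\wedge s$. Put $z_0=5\sqrt\ell$ and choose the target ratio
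$$\rho=\begin{cases}\rho_+,&S_I>z_0\sqrt I,\\ 1/r,&S_I<-z_0\sqrt I,\\ 1,&\text{otherwise},\end{cases}\qquad\quad \rho_+=\begin{cases}\sqrt{(q+1)/q},&q>0,\\ r,&q=0.\end{cases}$$
The next patient receives $A$ if $n_A\le\rho n_B$, and $B$ otherwise.

This rule maintains $\max(n_A,n_B)\le r\min(n_A,n_B)+1$. Since $j\ge2\min(n_A,n_B)$, the final counts $n_A^0,n_B^0$ of the phase satisfy
$$n_A^0+n_B^0\le r(\tau\wedge s+5). \tag{3.1}$$

**Blocked phase.** Stage $k\ge0$ is run if $\tau>t_k$. It consists of blocks with $\lfloor rp_k\rfloor+1$ patients on $A$ and $\lfloor r(1-p_k)\rfloor+1$ on $B$. The order within each block is uniformly random, independently of everything else.

A block adds its own information $j\le r+2$ to the information time, and its own contrast $(j/2)(\bar X_A-\bar X_B)$ to $S$. Blocks are added until the information time reaches $t_{k+1}$. Only the sum of the contrasts in a stage is retained.

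**Decision.** At the end, $D=\operatorname{sgn}M_\tau$. If the plan requires more than $N$ patients, the trial ends at patient $N$, when $D$ is irrelevant.

**Proposition 3.1.** *Let $\beta\in(0,1]\cup\{\infty\}$ and $\Lambda^7\le s\le N^\gamma\Lambda^{-11}$. For every integrable prior and every $\theta\in\Theta_\beta$, the Bayes regret of the design is at most*
$$(1+C\eta)\Big\{J_\infty(\tau)+\sum_{k\ge0}\eta t_k\,\mathbb E\big[H_{p_k}(a_{t_k},b_{t_k});\,\tau>t_k\big]+\Xi\Big\}+C\,\mathbb E|\mu|. \tag{3.2}$$
*The expectations refer to the Brownian model, and*
$$\Xi=\mathbb E\big[K(\mu^+,\mu^-;n_A^0,n_B^0)-(\tau\wedge s)\,g(\mu)\big]\ge0$$
*is the excess cost of the opening phase.*

The proof is given in Appendix A.

## 4 Optimal allocation for general priors

The design discards comparisons between different blocks. The next result shows that, once the information is somewhat larger than $N^\gamma$, no design can gain much by keeping them.

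**Proposition 4.1.** *Let $\beta\in(0,1]$ and $s_+=N^\gamma\Lambda^{14}$. For every integrable prior and every design, there is a stopping time $\tau\le N$ such that*
$$\sup_{\theta\in\Theta_\beta}\int\mathbb E^{\mu,\theta}[\mathcal L]\,\nu(d\mu)\ \ge\ (1-C\eta)\,J_{s_+}(\tau)-C\,\mathbb E|\mu|.$$

The proof is given in Appendix B.

To combine the two propositions, note that $J_{s_+}(\tau)\ge J_0(\tau)-Cs_+\mathbb E|\mu|$. In the other direction, take $s=\Lambda^7$ and $p_k=p(a_{t_k},b_{t_k})$. Since $h$ is nonincreasing, the sum in (3.2) is then
$$\sum_k\eta t_kh(t_k)\le(1+\eta)\int_0^\infty h(t)\,dt,$$
and (3.1) gives $\Xi\le C\Lambda^9\mathbb E|\mu|$. Together with Brownian scaling in (2.6), this proves the following theorem.

**Theorem 4.2.** *Let $\beta\in(0,1]$ and $Q=\inf_{\tau\le N}J_0(\tau)$. For all sufficiently large $N$, uniformly over integrable priors,*
$$(1-C\eta)Q-CN^\gamma\Lambda^{14}\,\mathbb E|\mu|\ \le\ R_\beta(N)\ \le\ (1+C\eta)Q+C\Lambda^9\,\mathbb E|\mu|.$$
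*In particular, if $\mu=\delta/\sqrt N$ and $\delta$ has a fixed integrable law, then*
$$\lim_{N\to\infty}\frac{R_\beta(N)}{\sqrt N}=\inf_{\tau\le1}\Big\{(q+1)\mathcal E(\tau)+\frac12\,\mathbb E\int_0^\tau\Big(\sqrt{(q+1)a_t}+\sqrt{qa_t+b_t}\Big)^2dt\Big\}, \tag{4.1}$$
*where the right side is computed for Brownian motion with drift $\delta$. The limit is approached arbitrarily closely by the design of Section 3, with a nearly minimising stopping time and the allocation odds*
$$\frac{p}{1-p}=\sqrt{\frac{(q+1)a_t}{qa_t+b_t}}.$$

The limit depends on neither $\beta$ nor $L$. We can also measure the gain over equal allocation. For a given $\tau$, the expression in (2.1) exceeds (2.6) by
$$\frac12\,\mathbb E\int_0^\tau\Big(\sqrt{(q+1)a_t}-\sqrt{qa_t+b_t}\Big)^2dt.$$
On $\{\tau>t\}$, the two radicands differ by $M_t$. Unless the prior is a point mass, $M_t$ is strictly increasing in $S_t$ and hence almost surely nonzero. This gives

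**Corollary 4.3.** *In the setting of (4.1), suppose that the prior is not a point mass and that an optimal balanced trial has positive length with positive probability. Then the limit (4.1) is strictly smaller than the balanced regret $\mathcal A(q,1)$.*

## 5 The price of a trend

We now keep the prior fixed and assume:

**(P)** The prior has a finite first moment and a bounded density $\pi$, with $\pi(0)>0$ and $|\pi(x)-\pi(0)|\le C|x|^\alpha$ for some $\alpha\in(0,1]$.

Every nondegenerate normal prior satisfies (P). Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\psi(z)=\phi(z)+z\Phi(z),\qquad p^*(z)=p\big(\psi(z),\psi(-z)\big),\qquad c_q=\int_{\mathbb R}H\big(\psi(z),\psi(-z)\big)\,dz.$$
The integrand is positive and has Gaussian tails, so $0<c_q<\infty$. For $q=0$,
$$c_0=\int_{\mathbb R}\sqrt{\psi(z)\psi(-z)}\,dz\approx1.34.$$
Write $Z_t=S_t/\sqrt t$.

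**Theorem 5.1.** *Assume (P), and fix $q\ge0$, $L>0$ and $\beta\in(0,1]$. As $N\to\infty$,*
$$R_\infty(N)=\tfrac12\mathcal A(q^*,N^*)+O\big((\log\log N)^2\big), \tag{5.1}$$
$$R_\beta(N)=\tfrac12\mathcal A(q^*,N^*)+\frac{c_q\,\pi(0)}{2\beta+1}\log N+O\big((\log\log N)^2\big). \tag{5.2}$$
*Both values are attained, to this accuracy, by the design of Section 3 with $s=N^\gamma\Lambda^{-11}$, $p_k=p^*(Z_{t_k})$ and*
$$\tau=\tau^\circ\wedge\inf\{t\ge1:|Z_t|\ge\Lambda\}. \tag{5.3}$$
*Here $\tau^\circ\le N^*$ is any rule whose regret in the balanced problem with parameters $(q^*,N^*)$ is within $1$ of the optimum.*

*With $s=\Lambda^7$ instead, the design depends on neither $\beta$ nor $L$. Its worst-case regret over each class $\Theta_\beta$ is then at most $\frac12\mathcal A(q^*,N^*)+c_q\pi(0)\log N+O((\log\log N)^2)$.*

We prepare the proof with two elementary bounds:
$$\mathbb P\big(|W_t|\ge z\sqrt t\ \text{ for some }t\in[1,2N]\big)\le C\Lambda e^{-z^2/4},\qquad z>0, \tag{5.4}$$
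$$\int|\mu|\min(2N,\,y/\mu^2)\,\pi(\mu)\,d\mu\le Cy\Lambda,\qquad y\ge1. \tag{5.5}$$
The first follows from the reflection principle on dyadic time intervals. For the second, split the integral at $|\mu|=N^{-1/2}$ and $|\mu|=1$.

**Lemma 5.2.** *Assume (P).*

*(a) $\mathcal A^*\le C\Lambda^2$, and the rule (5.3) satisfies $J_\infty(\tau)\le\mathcal A^*+C$.*

*(b) For every bounded $\tau$ and every $t\ge1$,*
$$\mathbb E\big[H_{p^*(Z_t)}(a_t,b_t);\,\tau>t\big]\le c_q\pi(0)\,t^{-1}+Ct^{-1-\alpha/2}.$$

*(c) If $\mathcal E(\tau)\le C_1\Lambda^2/N$ and $1\le s\le N$, then*
$$\int_s^\infty h(t)\,dt\ge c_q\pi(0)\log(N/s)-C\ell,$$
*where $C$ may also depend on $C_1$.*

*Proof.* (a) Consider $\tau'=N\wedge\inf\{t\ge1:|Z_t|\ge\sqrt{8\Lambda}\}$ with decision $\operatorname{sgn}S_{\tau'}$. By (5.4),
$$\mathcal E(\tau')\le C\Lambda N^{-2}+2\int|\mu|\,\Phi(-|\mu|\sqrt N)\,\pi(\mu)\,d\mu\le C/N.$$
For $t\ge\max(1,32\Lambda/\mu^2)$, the event $\tau'>t$ implies $|W_t|>|\mu|t/2$. Hence $\mathbb E^\mu\tau'\le\min(N,1+C\Lambda/\mu^2)$. Jensen's inequality and (5.5) give $\mathbb E[\tau'g(M_{\tau'})]\le C\Lambda^2$, which proves the first claim.

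The curtailment in (5.3) does not increase $\mathbb E[\tau g(M_\tau)]$, because $tg(M_t)$ is a submartingale. Deciding by the sign of $S$ on curtailment and using (5.4) shows that $\mathcal E$ increases by at most $C\Lambda e^{-\Lambda^2/4}$. This proves the second claim.

(b) The variables $\bar a_t=\mathbb E[\mu^+\mid\mathcal G_t]$ and $\bar b_t=\mathbb E[\mu^-\mid\mathcal G_t]$ are functions of $Z_t$. Multiplied by the density of $Z_t$ at $z$, they become $t^{-1}\psi_t^+(z)$ and $t^{-1}\psi_t^-(z)$, where
$$\psi_t^\pm(z)=\int x^\pm\phi(z-x)\,\pi(x/\sqrt t)\,dx.$$
We have $\int x^+\phi(z-x)\,dx=\psi(z)$ and
$$\int(x^+)^2\phi(z-x)\,dx=z\psi(z)+\Phi(z)\le C(1+|z|)\psi(z).$$
Assumption (P) therefore gives
$$\big|\psi_t^\pm(z)-\pi(0)\psi(\pm z)\big|\le Ct^{-\alpha/2}(1+|z|)\,\psi(\pm z). \tag{5.6}$$

On $\{\tau>t\}$, Jensen's inequality gives $a_t\le\bar a_t$ and $b_t\le\bar b_t$. Since $H_p$ is linear with nonnegative coefficients, the expectation in (b) is at most
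$$t^{-1}\int H_{p^*(z)}\big(\psi_t^+(z),\psi_t^-(z)\big)\,dz.$$
Now use (5.6) and the fact that $H_{p^*(z)}$ agrees with $H$ at $(\psi(z),\psi(-z))$.

(c) Since $H$ is monotone and homogeneous, (5.6) also gives
$$\mathbb E\,H(\bar a_t,\bar b_t)=c_q\pi(0)\,t^{-1}+O(t^{-1-\alpha/2}). \tag{5.7}$$
Let $e_t=\mathbb E\big[|\mu|\,\mathbf 1\{\operatorname{sgn}M_\tau\ne\operatorname{sgn}\mu\}\mid\mathcal G_t\big]$, so that $\mathbb Ee_t=\mathcal E(\tau)/2$.

On $\{\tau>t\}$ we have $a_t=\bar a_t-e_t$ and $b_t=\bar b_t-e_t$. On $\{\tau\le t\}$, the variable $e_t$ equals $\bar a_t$ or $\bar b_t$. In both cases
$$H(a_t,b_t)=H\big((\bar a_t-e_t)^+,(\bar b_t-e_t)^+\big)\ge H(\bar a_t,\bar b_t)-C\sqrt{e_t(\bar a_t+\bar b_t)},$$
where we used (2.4) and $\sqrt x-\sqrt y\le\sqrt{x-y}$ for $x\ge y\ge0$.

Boundedness of $\pi$ yields
$$\mathbb E[\bar a_t+\bar b_t;\,|Z_t|\le\Lambda]\le C\Lambda^2/t,\qquad \mathbb E[H(\bar a_t,\bar b_t);\,|Z_t|>\Lambda]\le C/(Nt).$$
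Restricting to $|Z_t|\le\Lambda$ and applying the Cauchy–Schwarz inequality, we find
$$h(t)\ge\mathbb E\,H(\bar a_t,\bar b_t)-C\Lambda^2(Nt)^{-1/2}-C(Nt)^{-1}.$$
Integrate from $s$ to $N\Lambda^{-4}$ and use (5.7). The error terms have bounded integrals, and (c) follows. If $s>N\Lambda^{-4}$, the claim is immediate. ∎

The remaining ingredient is that pooling makes the excess cost of the opening phase small. It is proved in Appendix C.

**Lemma 5.3.** *Assume (P). For the rule (5.3), $\Xi=O(\ell^2)$ uniformly in $\Lambda^7\le s\le N\Lambda^{-11}$.*

*Proof of Theorem 5.1.* Only stages with $t_k<2N$ contribute to (3.2). By Lemma 5.2(b), their sum is at most $c_q\pi(0)\log(N/s)+O(1)$. By Lemmas 5.2(a) and 5.3, the expression in braces is $O(\Lambda^2)$, so the factor $1+C\eta$ adds only $O(1)$. The regret of the design is therefore at most
$$\mathcal A^*+c_q\pi(0)\log(N/s)+O(\ell^2).$$
For $s=N^\gamma\Lambda^{-11}$ we have $\log(N/s)=(1-\gamma)\Lambda+11\ell$. This gives the upper bounds in (5.1) and (5.2). The choice $s=\Lambda^7$ gives the last assertion.

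The lower bound in (5.1) is Theorem 2.1. For (5.2), take any design and the stopping time supplied by Proposition 4.1. We claim that
$$J_{s_+}(\tau)\ge\mathcal A^*+\frac{c_q\pi(0)}{2\beta+1}\Lambda-C\ell.$$
This is clear if $\bar N\mathcal E(\tau)\ge\mathcal A^*+c_q\pi(0)\Lambda$. Otherwise $\mathcal E(\tau)\le C\Lambda^2/N$, and the claim follows from Lemma 5.2(c) and (2.7). Multiplying the right side by $1-C\eta$ changes it by $O(1)$, which completes the proof. ∎

## 6 Discussion

### 6.1 Where the price comes from

While the sign of the effect is uncertain, both treatments must be used. With a constant baseline, the early patients on the inferior treatment can later be compared with the many patients on the superior one. Their responses then contribute almost as much as if the other mean had been known.

A trend allows this reuse only over about $N^{2\beta/(2\beta+1)}$ consecutive patients. Beyond that level, each unit of information at time $t$ costs an additional $c_q\pi(0)/t$. Integrating up to $N$ produces the middle term of (5.2).

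### 6.2 Model applications

For $q=0$, the allocation odds in the blocked phase of Theorem 5.1 are $\sqrt{\psi(z)/\psi(-z)}$. At $z=1,2,3$, the leading treatment receives about $78\%$, $94\%$ and $99\%$ of the patients. These fractions do not depend on the prior.

Outside patients change the picture. Formula (2.3) shows that the odds in favour of $A$ never exceed $\sqrt{(q+1)/q}$. Already for $q=1$, the target fraction on $A$ stays below $59\%$ however good it looks, because further imbalance would delay its release to everyone else.

In the setting of Theorem 5.1, no new stopping boundary has to be computed. The boundary of the balanced asymmetric problem can be used, with parameters $(q^*,N^*)$ and with information in place of sample size.

### 6.3 Limitations and further research

We have assumed two treatments, immediate normal responses with known variance, a known horizon, and a trend that affects both treatments equally. Smoothness $\beta>1$ is not covered. We do not claim that the design which ignores $\beta$ pays the least possible price for doing so.

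The tuning constants were chosen to make the proofs short, and they would need recalibration for trials of ordinary size. Finally, the functional in (4.1) is not a standard Markovian stopping problem, since $a_t$ and $b_t$ depend on the rule itself. We have not characterised its minimiser by an integral equation, and doing so would be useful for computation.

## Appendix A Proof of Proposition 3.1

Extend $\theta$ beyond $N$ by the value $\theta_N$, and let the plan run to completion on fictitious patients if necessary. They do not enter $\mathcal L$.

*Step 1 (the Brownian model is exact for constant $\theta$).* In the opening phase, let $\bar X_{n-1}$ and $\bar u_{n-1}$ be averages over the first $n-1$ patients. For $n\ge2$,
$$Y_n=\sqrt{\tfrac{n-1}{n}}\,(X_n-\bar X_{n-1})=\mu d_n+\varepsilon_n',\qquad d_n=\sqrt{\tfrac{n-1}{n}}\,(u_n-\bar u_{n-1}).$$
The Helmert contrasts $\varepsilon_n'$ are independent standard normal variables. Moreover, $\sum d_n^2=j$ and $\sum d_nY_n=(j/2)(\bar X_A-\bar X_B)$. This is the representation of Robbins and Siegmund (1974).

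In the blocked phase, each contrast is conditionally $\mathcal N(\mu j,j)$. After the bridges are inserted, the path thus has the law of $S$. Each enrolment and allocation is decided at an information time before $\tau$, so (2.2) holds with equality. Including the fictitious patients in $K$ can only increase it.

*Step 2 (the cost for constant $\theta$).* The opening phase ends with information at least $\tau\wedge s$. Since $K\ge jF$, the function
$$x\mapsto K(x^+,x^-;n_A^0,n_B^0)-(\tau\wedge s)\,g(x)$$
is a combination of $x^+$ and $x^-$ with nonnegative, $\mathcal G_\tau$-measurable coefficients. By Jensen's inequality, the phase contributes at most $\mathbb E[(\tau\wedge s)g(M_\tau)]+\Xi$ to (2.2).

The composition of stage $k$ is $\mathcal G_{t_k}$-measurable, and its information is at most $\eta t_k+r+2\le(1+\eta)\eta t_k$. Its fractions on $A$ and $B$ are at least $rp_k/(r+2)$ and $r(1-p_k)/(r+2)$. It therefore contributes at most
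$$(1+2/r)(1+\eta)\,\eta t_k\,\mathbb E\big[g(M_\tau)+H_{p_k}(a_{t_k},b_{t_k});\ \tau>t_k\big].$$
Since $\sum_k\eta t_k\mathbf 1\{\tau>t_k\}\le(\tau-s)^++\eta\tau$, summation gives (3.2) for constant $\theta$.

*Step 3 (a trend causes small shifts).* Let $\beta\le1$ and $\theta\in\Theta_\beta$, and fix $\mu$. We compare $\theta$ with the constant baseline $\theta_1$. The retained observations are the opening responses and the stage sums, the latter standardised to unit variance. Given all the randomisation, the trend shifts their conditional means by predictable amounts $\zeta_i$. Put $V=\sum_i\zeta_i^2$.

By (3.1), the opening phase has at most $n_1=CN^\gamma\Lambda^{-9}$ patients. Its contribution to $V$ is at most
$$L^2n_1(n_1/N)^{2\beta}=L^2(n_1/N^\gamma)^{2\beta+1}\le C\Lambda^{-9}.$$

Within a block, $\theta$ varies by at most $\Delta=L((r+2)/N)^\beta$. Given the history before a stage, the shifts $(j/2)(\bar\theta_A-\bar\theta_B)$ of its blocks are independent and bounded by $j\Delta/2$. They have mean zero because the orders are uniformly random. Hoeffding's inequality bounds the standardised shift of the stage by $\Lambda\Delta\sqrt{r+2}$, except with probability $2e^{-2\Lambda^2}$.

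There are at most $C\Lambda^3$ stages, and $\Delta$ decays as a power of $N$. Hence
$$\mathbb P^{\mu,\theta}(V>\Lambda^{-8})\le C\Lambda^3e^{-2\Lambda^2}.$$

*Step 4 (change of measure).* Under $\theta$, the log likelihood ratio of the retained data against the constant baseline is $\sum_i\zeta_i\xi_i+V/2$, where the $\xi_i$ are standard normal innovations. The exponential martingale inequality gives
$$\mathbb P^{\mu,\theta}\Big(\sum_i\zeta_i\xi_i>\Lambda^{-3},\ V\le\Lambda^{-8}\Big)\le e^{-\Lambda^2/2}.$$
Thus the likelihood ratio exceeds $1+\eta$ with $\mathbb P^{\mu,\theta}$-probability at most $1/N$.

The loss is a function of $\mu$, the randomisation and the retained data, and it lies in $[0,2\bar N|\mu|]$. Consequently
$$\mathbb E^{\mu,\theta}\mathcal L\le(1+\eta)\,\mathbb E^{\mu,\theta_1}\mathcal L+2(q+1)|\mu|.$$
Integration over the prior and Step 2 prove (3.2). ∎

## Appendix B Proof of Proposition 4.1

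*Step 1 (a prior for the trend).* Put
$$m=\lceil N^\gamma\Lambda^8\rceil,\qquad \omega=\frac{L(m/N)^\beta}{2\Lambda},\qquad \kappa=m\omega^2.$$
Then $\kappa\ge\Lambda^5$ for large $N$. Let $\chi_k(i)=(1-|i/m-k|)^+$ for $0\le k\le\lceil N/m\rceil$. These functions sum to one on $\{1,\dots,N\}$. Take
$$\theta_i=\xi+\omega\sum_k\xi_k\chi_k(i),$$
with independent standard normal variables $\xi,\xi_0,\xi_1,\dots$.

If all $|\xi_k|\le\Lambda$, then
$$|\theta_i-\theta_{i'}|\le2\omega\Lambda\min(1,|i-i'|/m)\le L(|i-i'|/N)^\beta.$$
The complementary event has probability at most $1/N$. By (1.2), the regret averaged over this prior exceeds the supremum over $\Theta_\beta$ by at most $C\,\mathbb E|\mu|$. It suffices to bound the average from below.

Apply Section 2.3 and let $\tau=I_T$. The identity $u^{\mathsf T}(\mathrm{Id}+PP^{\mathsf T})^{-1}u=\min_x\{\|u-Px\|^2+\|x\|^2\}$, valid for any matrix $P$, turns (2.8) into
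$$I_n=\min_{c,(f_k)}\Big\{\sum_{i\le n}\Big(u_i-\sum_kf_k\chi_k(i)\Big)^2+c^2+\omega^{-2}\sum_k(f_k-c)^2\Big\}. \tag{B.1}$$

*Step 2 (information is gained locally).* Write $j(n',n]$ for the group information of patients $n'+1,\dots,n$. Let $y_n$ be the smaller of the two treatment counts among the first $n$ patients. We show that, for all $n'\le n$,
$$I_n\le j(0,n]+1,\qquad I_n-I_{n'}\le j(n',n]+Cm+Cy_n/\kappa. \tag{B.2}$$

For the first inequality, take $c$ and all $f_k$ equal to the mean of $u_1,\dots,u_n$ in (B.1).

For the second, round $n'$ down to a multiple $k'm$ of $m$. This does not decrease the left side and increases $j(n',n]$ by at most $4m$. The case $k'=0$ follows from the first inequality, and $n'=n$ is trivial. So let $m\le n'=k'm<n$. By symmetry, suppose that $B$ is the less frequent treatment among the first $n$ patients.

Let $f_0,\dots,f_{k'}$ be the ordinary least squares coefficients of $u_1,\dots,u_{n'}$ on $\chi_0,\dots,\chi_{k'}$. By (B.1), the residual sum of squares is at most $I_{n'}$. In each row of the Gram matrix, the diagonal entry exceeds the sum of the other entries by
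$$\sum_{i\le n'}\chi_k(i)\big(2\chi_k(i)-1\big)\ge\frac{(m-1)(m-2)}{6m}\ge\frac m{12}.$$
The right sides of the normal equations are at most $m$ in absolute value, so $|f_k|\le12$.

The smallest eigenvalue of the Gram matrix is also at least $m/12$. The function $\sum_k(f_k-1)\chi_k$ is the projection of $u-1$, whose squared norm is at most $4y_n$. Hence
$$\sum_{k\le k'}(f_k-1)^2\le48\,y_n/m.$$

Let $\bar u$ be the mean of $u_{n'+1},\dots,u_n$, so that $(n-n')(1-\bar u)^2\le4y_n$. In (B.1), use $c=1$ and the coefficients just found, followed by $f_k=\bar u$ for $k'<k\le\lceil n/m\rceil$ and $f_k=1$ thereafter.

The first $n'$ patients contribute at most $I_{n'}$. The next $m$ contribute at most $169m$, and the rest at most $j(n',n]$. The two penalty terms total at most $1+(52y_n+4m)/\kappa$. This proves (B.2).

*Step 3 (windows in information time).* In this appendix, put $t_{-1}=0$ and $t_k=m\Lambda^5(1+\eta)^k$ for $k\ge0$. Window $k$ consists of the patients $n\le T$ with $t_{k-1}\le I_{n-1}<t_k$. Only the first $C\Lambda^3$ windows can be occupied.

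Let $j_k$ be the group information of window $k$, and let $n_k$ be the number of patients in windows $0,\dots,k$. The enrolment and allocation of patient $n$ are decided at information time $I_{n-1}$. Hence $n_k$ and the first $n_k$ allocations are $\mathcal G_{t_k}$-measurable.

Write $F_k=F(a_{t_k},b_{t_k})$ and $\Gamma=\mathbb E\,K(M_\tau^+,M_\tau^-;n_A,n_B)$. Conditioning the cost of window $k$ on $\mathcal G_{t_k}$ gives
$$\Gamma\ge\sum_k\mathbb E[j_kF_k]. \tag{B.3}$$

We always have $I_{n_k}\ge\tau\wedge t_k$. If $k\ge1$ and $\tau>t_{k-1}$, we also have $n_{k-1}\ge1$ and $I_{n_{k-1}-1}<t_{k-1}$. Therefore (B.2) gives $j_0\ge\tau\wedge t_0-1$ and, for $k\ge1$,
$$j_k\ge\tau\wedge t_k-\tau\wedge t_{k-1}-C\big(m+y_{n_k}/\kappa\big)\mathbf 1\{\tau>t_{k-1}\}. \tag{B.4}$$

*Step 4 (summation).* Since $H(a_{t_k},b_{t_k})$ vanishes on $\{\tau\le t_k\}$,
$$\sum_k\mathbb E\big[F_k(\tau\wedge t_k-\tau\wedge t_{k-1})\big]=\mathbb E[\tau g(M_\tau)]+\sum_k(t_k-t_{k-1})\,h(t_k).$$
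As $h$ is nonincreasing, the last sum is at least $(1+\eta)^{-1}\int_{t_0}^\infty h(t)\,dt$.

The error terms in (B.4) are $\mathcal G_{t_k}$-measurable, and $F_k\le C\,\mathbb E[|M_\tau|\mid\mathcal G_{t_k}]$. Furthermore,
$$\mathbb E[|M_\tau|;\,\tau>t_0]\le2\,\mathbb E[\tau g(M_\tau)]/t_0,\qquad \mathbb E[|M_\tau|\,y_T]\le\Gamma/2.$$
Including the error in window $0$, their total effect on (B.3) is at most
$$C\,\mathbb E|\mu|+C\Lambda^3\Big(\frac m{t_0}\mathbb E[\tau g(M_\tau)]+\frac\Gamma\kappa\Big)\le C\,\mathbb E|\mu|+C\eta\big(\mathbb E[\tau g(M_\tau)]+\Gamma\big).$$
Rearranging, we obtain
$$\Gamma\ge(1-C\eta)\Big(\mathbb E[\tau g(M_\tau)]+\int_{t_0}^\infty h(t)\,dt\Big)-C\,\mathbb E|\mu|.$$
Since $t_0\le s_+$, the proposition follows from (2.2). ∎

## Appendix C Proof of Lemma 5.3

Write $x=\tau\wedge s$ and $K^0=K(\mu^+,\mu^-;n_A^0,n_B^0)$. Lemma 5.2(a) gives
$$\mathcal E(\tau)\le C\Lambda^2/N,\qquad \mathbb E[\tau|\mu|]\le\mathbb E[\tau|M_\tau|]+2N\mathcal E(\tau)\le C\Lambda^2. \tag{C.1}$$

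Let $G$ be the event that $|W_t|\le z_0\sqrt t$ for all $t\in[1,N]$. It is independent of $\mu$, and $\mathbb P(G^c)\le C\Lambda^{-5}$ by (5.4). Put $t_\mu=4z_0^2/\mu^2=100\ell/\mu^2$.

The information in the opening phase is either $0$ or at least $2$. On $G$, the target ratio therefore never favours the inferior treatment, and it can equal $1$ only while the information is at most $t_\mu$.

*Step 1 (the cost on $G$).* Suppose that $\mu>0$. We have $n_A^0\le\rho_+n_B^0+1$ and $q\rho_+=\sqrt{q(q+1)}$, so
$$K^0\le2\mu\big((q^*+1)n_B^0+q\big).$$
Consider the last allocation to $B$, if there is one. Let $I'<x$ and $\rho$ be the information and the target just before it. The allocation rule gives
$$n_B^0-1\le(1+1/\rho)I'/4.$$
Now $(q^*+1)(1+1/\rho_+)\le(1+1/r)\lambda$ and $q^*+1\le\lambda$. According as $\rho=\rho_+$ or $\rho=1$, we obtain
$$K^0\le(1+1/r)\,g(\mu)\,x+C|\mu|\qquad\text{or}\qquad K^0\le2g(\mu)\min(x,t_\mu)+C|\mu|. \tag{C.2}$$

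If $\mu<0$, then $K^0=2|\mu|n_A^0$. The last allocation to $A$ gives $n_A^0-1\le(1+\rho)I'/4$, with $\rho\in\{1/r,1\}$. This yields (C.2) again. If the allocation in question never occurs, (C.2) is trivial. In all cases, on $G$,
$$K^0-xg(\mu)\le\frac{xg(\mu)}r+xg(\mu)\mathbf 1\{x<2t_\mu\}+C|\mu|. \tag{C.3}$$
By (C.1), the first and last terms have bounded expectation.

*Step 2 (early stopping is rare).* The middle term of (C.3) is at most $C\min(s|\mu|,\ell/|\mu|)$. Fix $\mu_0>0$ such that $\pi\ge\pi(0)/2$ on $[-\mu_0,\mu_0]$, and put $\mu_1=\Lambda^{402}/\sqrt N$. Direct integration bounds the contributions of three ranges:

- $|\mu|\le\mu_1$ contributes $O(\ell^2)$;
- $|\mu|\ge\mu_0$ contributes $O(\ell)$;
- $2t_\mu>s$, that is, $\mu^2<200\ell/s$, contributes $O(\ell)$.

For the remaining values of $\mu$, the event $x<2t_\mu$ implies $\tau<2t_\mu$. Let $w(\mu)=\mathbb P^\mu(\operatorname{sgn}M_\tau\ne\operatorname{sgn}\mu)$. On $\mathcal G_t$, the likelihood ratio of $\mu$ against $-\mu$ has second moment $e^{4\mu^2t}$ under $-\mu$. Applying the Cauchy–Schwarz inequality to the event of stopping early with the correct decision gives
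$$\mathbb P^\mu(\tau<2t_\mu)\le w(\mu)+\Lambda^{400}\sqrt{w(-\mu)}.$$

Over the symmetric set $\mu_1<|\mu|<\mu_0$, (C.1) yields
$$\int\frac{w(\mu)}{|\mu|}\,d\mu\le C\mu_1^{-2}\,\mathcal E(\tau)\le C\Lambda^{-802}.$$
Since $\int d\mu/|\mu|\le C\Lambda$ on this set, a second use of Cauchy–Schwarz gives $\int\sqrt{w(\mu)}\,d\mu/|\mu|\le C\Lambda^{-801/2}$. The remaining values of $\mu$ therefore contribute at most $C\ell\Lambda^{-1/2}=o(1)$.

*Step 3 (the cost outside $G$).* By (3.1), $K^0\le Cr|\mu|(\tau+1)$. For $t=\max(1,4\Lambda^2/\mu^2)$, the curtailment in (5.3) shows that $\tau>t$ implies $|W_t|>\Lambda\sqrt t$. This has probability at most $2e^{-\Lambda^2/2}$. Using $\tau\le2N$, the independence of $G$ and $\mu$, and (5.5), we obtain
$$\mathbb E[K^0;G^c]\le Cr\big(\Lambda^3\,\mathbb P(G^c)+Ne^{-\Lambda^2/2}\big)=O(1).$$
The three steps give $\Xi=O(\ell^2)$. ∎
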